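# A Short Convergence Proof of the Inexact ADMM for Key Nodes Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ding, Wen, Li, and Chen select the key nodes of a network by solving a convex relaxation with an inexact alternating direction method of multipliers (IADMM). Their main theorem states that the iterates converge to a saddle point of the augmented Lagrangian when $\mu<1/(\rho+L)$. Here $\mu$ is the step size, $\rho$ is the penalty parameter, and the gradient of the control cost is taken to be defined and $L$-Lipschitz on the set onto which the gradient step is projected. In this paper, we give a short, self-contained proof under the same hypothesis. We write the point to be projected as a convex combination of an ordinary gradient step and a reflection in a hyperplane. One projection inequality and one orthogonality relation then yield a nonincreasing weighted Euclidean distance. The argument needs no Bregman distance, subdifferential calculus, or fixed-point theorem, and it covers every $0<\mu\le 1/(\rho+L/2)$.

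**Index Terms**—Alternating direction method of multipliers, complex networks, convergence analysis, key node selection.

## I. INTRODUCTION

Where to attach external inputs is a basic question in the control of complex networks. In [1], the number of inputs needed for structural controllability is determined, and in [2], the energy needed for control is studied. Ding *et al.* [3] look for the $M$ nodes that minimize the average control energy. They relax this Boolean problem to a convex one and solve it by IADMM, in which one subproblem of ADMM is replaced by a projected gradient step. The convergence of this iteration is their main theorem [3, Th. 1]. Its proof uses monotone operators and a Lyapunov function containing a Bregman distance.

Iterations of this type have also been studied in general form, for smooth terms defined on the whole space. After $z$ is eliminated, IADMM is an instance of the primal–dual method of Condat [4] and Vũ [5], which is analyzed as a forward–backward iteration in a modified metric (see [6] for a survey). The closest work to ours is that of Banert, Boţ, and Csetnek [7, Th. 15], extended in [8]. They give a direct Lyapunov proof for a proximal ADMM with a linearized smooth term, and their condition specializes to $\mu<1/(\rho+L/2)$. Indefinite proximal terms are treated in [9]. In [10], the primal–dual method for linear constraints is analyzed in primal variables alone.

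In the direct proofs [3], [7], [8], the gradient evaluated at the old iterate produces a cross term, which must be absorbed by a Bregman identity or by completing a square. We arrange the iteration so that this term does not arise. The contributions are as follows.

1) We express the inexact step as the projection of a convex combination of a gradient step and a reflection. The condition $\mu<1/(\rho+L)$ says exactly that this gradient step has step size below $1/L$.

2) From this form, we prove [3, Th. 1] under its own Lipschitz hypothesis (Assumption 1 below). The proof gives convergence of the whole sequence of all three variables, from any start at which the first step is defined. Convexity of the cost and existence of a saddle point are proved as well, and no result of [3] is used.

Several ingredients are known. Our Lyapunov function is that of [7] in different coordinates. The variable $z+\lambda/\rho$ comes from the Douglas–Rachford interpretation of ADMM [11], and our convex combination is in the spirit of the product-space lifting in [12]. The Hessian argument of Lemma 1 is classical (see [13, Sec. 3]), and the final subsequence argument is Opial's [14]. What we offer is the shorter derivation. We claim no novelty for the larger range of step sizes.

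Section II recalls the facts needed about projections, and Section III states the problem. Section IV contains the algorithm and the proof. Section V compares the proof with earlier ones, and Section VI concludes.

## II. PRELIMINARIES

Let $\Pi_S$ be the Euclidean projection onto a nonempty closed convex set $S\subseteq\mathbb R^N$. A point $q\in S$ equals $\Pi_S(v)$ if and only if

$$\langle v-q,\;x-q\rangle\le 0\qquad\forall x\in S. \tag{1}$$

Adding two instances of (1) gives

$$\|\Pi_S(v)-\Pi_S(v')\|^2\le\langle \Pi_S(v)-\Pi_S(v'),\;v-v'\rangle . \tag{2}$$

In particular, $\Pi_S$ is continuous. If $S$ is a hyperplane, then $v-\Pi_S(v)$ is normal to it. We also use the law of cosines

$$2\langle x,\;x-y\rangle=\|x\|^2-\|y\|^2+\|x-y\|^2 . \tag{3}$$

## III. PROBLEM FORMULATION

Consider a network $\dot x=Ax+Bu$ with $N$ nodes, a time horizon $t_f>0$, and $M$ control sources, where $1\le M\le N$. When $BB^T=\operatorname{diag}(b)$, the average control cost adopted in [3] is

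$$\mathcal E(b)=\operatorname{tr}\big(H_b^{-1}\big),\qquad H_b=\int_0^{t_f}e^{-At}\operatorname{diag}(b)\,e^{-A^Tt}\,dt .$$

Let $\mathbf 1$ be the all-ones vector, fix $0<\delta<M$, and put

$$S_1=\{b\in[0,1]^N:\mathbf 1^Tb\ge\delta\},\qquad S_2=\{z\in\mathbb R^N:\mathbf 1^Tz=M\}.$$

The relaxed selection problem is to minimize $\mathcal E$ over $S_1\cap S_2$. For the splitting $b=z$ and a penalty $\rho>0$, the augmented Lagrangian is

$$\mathcal L_\rho(b,z,\lambda)=\mathcal E(b)+\langle\lambda,b-z\rangle+\frac\rho2\|b-z\|^2$$

when $b\in S_1$ and $z\in S_2$, and $+\infty$ otherwise. A triple $(b^*,z^*,\lambda^*)$ is a saddle point if, for all $b,z,\lambda$,

$$\mathcal L_\rho(b^*,z^*,\lambda)\le\mathcal L_\rho(b^*,z^*,\lambda^*)\le\mathcal L_\rho(b,z,\lambda^*).$$

The constant $L$ in [3, Th. 1] is defined by [3, eq. (21)], which we state as an assumption.

**Assumption 1:** The gradient $\nabla\mathcal E$ is defined on $S_1$, that is, $H_b$ is nonsingular there, and $L>0$ satisfies

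$$\|\nabla\mathcal E(b)-\nabla\mathcal E(b')\|\le L\|b-b'\|\qquad\forall b,b'\in S_1 .$$

**Remark 1:** In [3], the existence of $L$ is deduced from the compactness of $S_1$. This presupposes that $H_b$ is nonsingular on $S_1$, which fails for some networks, for example when $A=0$, $N\ge2$, and $\delta\le1$. In such cases no finite $L$ exists, and no step size meets the condition of [3, Th. 1]. Assumption 1 therefore adds no restriction to that theorem.

## IV. IADMM AND ITS CONVERGENCE

In this section, we recall the algorithm, rewrite it, and prove that it converges.

### A. Inexact Alternating Direction Method of Multipliers

Take any $z^0,\lambda^0\in\mathbb R^N$ and any $b^0$ at which $\nabla\mathcal E$ is defined. With step size $\mu>0$, IADMM iterates

$$b^{k+1}=\Pi_{S_1}\Big(b^k-\mu\big(\nabla\mathcal E(b^k)+\lambda^k+\rho(b^k-z^k)\big)\Big) \tag{4a}$$

$$z^{k+1}=\arg\min_z\mathcal L_\rho(b^{k+1},z,\lambda^k)=\Pi_{S_2}\big(b^{k+1}+\lambda^k/\rho\big) \tag{4b}$$

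$$\lambda^{k+1}=\lambda^k+\rho\,(b^{k+1}-z^{k+1}). \tag{4c}$$

Set $w^k=z^k+\lambda^k/\rho$. By (4c),

$$w^{k+1}=b^{k+1}+\lambda^k/\rho,\qquad w^{k+1}-w^k=b^{k+1}-z^k . \tag{5}$$

Hence, by (4b), for $k\ge1$,

$$z^k=\Pi_{S_2}(w^k),\qquad \lambda^k=\rho\,(w^k-z^k)\in\mathbb R\mathbf 1 . \tag{6}$$

When $\mu\rho<1$, define

$$\theta=\mu\rho,\qquad \gamma=\frac{\mu}{1-\theta},\qquad T(b)=b-\gamma\nabla\mathcal E(b).$$

Collecting terms in (4a) gives the form on which the proof rests:

$$b^{k+1}=\Pi_{S_1}\Big((1-\theta)\,T(b^k)+\theta\,\big(z^k-\lambda^k/\rho\big)\Big). \tag{7}$$

Here $T(b^k)$ is an ordinary gradient step, and for $k\ge1$ the point $z^k-\lambda^k/\rho$ is the mirror image of $w^k$ in $S_2$.

### B. Convergence Analysis

We call $(b^*,\lambda^*)$ a *stationary pair* if

$$b^*\in S_1\cap S_2,\qquad\lambda^*\in\mathbb R\mathbf 1,\qquad b^*=\Pi_{S_1}\big(b^*-\mu(\nabla\mathcal E(b^*)+\lambda^*)\big). \tag{8}$$

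We need two elementary facts about the optimization problem. Neither involves the iterates.

**Lemma 1:** Under Assumption 1, $\mathcal E$ is convex on $S_1$. If $0<\gamma\le2/L$, then $\|T(b)-T(b')\|\le\|b-b'\|$ for all $b,b'\in S_1$.

*Proof:* See Appendix A.

**Lemma 2:** Under Assumption 1, a stationary pair exists. For every stationary pair, $(b^*,b^*,\lambda^*)$ is a saddle point of $\mathcal L_\rho$.

*Proof:* See Appendix B.

**Theorem 1:** Let Assumption 1 hold and let $0<\mu\le1/(\rho+L/2)$, which includes every $0<\mu<1/(\rho+L)$. Then the sequence $(b^k,z^k,\lambda^k)$ defined by (4) converges to a saddle point of $\mathcal L_\rho$.

*Proof:* The bound on $\mu$ reads $1-\theta\ge\mu L/2$, so $0<\theta<1$ and $0<\gamma\le2/L$.

*Step 1 (a nonincreasing distance).* Take any stationary pair $(b^*,\lambda^*)$, put $w^*=b^*+\lambda^*/\rho$, and define

$$V_k=(1-\theta)\|b^k-b^*\|^2+\theta\|w^k-w^*\|^2 .$$

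Fix $k\ge1$ and abbreviate

$$e=b^{k+1}-b^*,\qquad p=T(b^k)-T(b^*),\qquad r=b^{k+1}-z^k,\qquad y=(\lambda^k-\lambda^*)/\rho .$$

The last condition in (8) says that $b^*$ is the projection of $(1-\theta)T(b^*)+\theta(b^*-\lambda^*/\rho)$ onto $S_1$. Comparing this with (7) by means of (2), and using $z^k-b^*=e-r$, we get $\|e\|^2\le\langle e,\,(1-\theta)p+\theta(e-r-y)\rangle$. Equivalently,

$$(1-\theta)\langle e,\,e-p\rangle+\theta\langle e,\,r+y\rangle\le0 . \tag{9}$$

The vector $e-r=z^k-b^*$ is parallel to the hyperplane $S_2$, while $y$ is normal to it. Thus $\langle e,y\rangle=\langle r,y\rangle$, and by (5),

$$\langle e,\,r+y\rangle=\langle e+y,\,r\rangle=\langle w^{k+1}-w^*,\;w^{k+1}-w^k\rangle .$$

Both inner products in (9) now have the form (3). Expand them, drop the nonnegative term $(1-\theta)\|e-p\|^2$, and use $\|p\|\le\|b^k-b^*\|$ from Lemma 1. This gives

$$V_{k+1}+\theta\|w^{k+1}-w^k\|^2\le V_k . \tag{10}$$

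*Step 2 (the limit).* A stationary pair exists by Lemma 2, so (10) shows that $(w^k)$ is bounded and $w^{k+1}-w^k\to0$. Choose a convergent subsequence $w^{k_j}\to\bar w$. Then $w^{k_j-1}\to\bar w$ too. Put $\bar b=\Pi_{S_2}(\bar w)$ and $\bar\lambda=\rho(\bar w-\bar b)\in\mathbb R\mathbf 1$.

By (6), both $z^{k_j-1}$ and $z^{k_j}$ tend to $\bar b$, and $\lambda^{k_j}\to\bar\lambda$. By (5), $b^{k+1}-z^k\to0$, so both $b^{k_j}$ and $b^{k_j+1}$ tend to $\bar b$, which therefore lies in $S_1$. Passing to the limit in (4a) along $k_j$ shows that $(\bar b,\bar\lambda)$ is a stationary pair.

Now form $V_k$ with this pair. It is nonincreasing for $k\ge1$ by (10) and tends to zero along $k_j$, so $V_k\to0$. Hence $b^k\to\bar b$ and $w^k\to\bar w$, and (6) gives $z^k\to\bar b$ and $\lambda^k\to\bar\lambda$. The limit is a saddle point by Lemma 2. ∎

**Remark 2:** The statement in [3] speaks of "the" saddle point. Whenever the saddle point is unique, it is the limit in Theorem 1. Uniqueness can fail, however. Take

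$$N=2,\qquad M=1,\qquad t_f=\pi,\qquad A=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Then $H_b=\frac\pi2(b_1+b_2)I$ and $\mathcal E(b)=4/(\pi(b_1+b_2))$. Assumption 1 holds, and every $b\in S_1\cap S_2$ forms a stationary pair with $\lambda=(4/\pi)\mathbf 1$. So the strict convexity asserted in [3, Prop. 1] does not hold for every network, and the general conclusion must be convergence to *a* saddle point. Our proof uses only convexity.

**Remark 3:** For networks that violate Assumption 1, one may shrink the feasible set by taking $S_1=[\varepsilon,1]^N$ with $0<\varepsilon<M/N$. On this set $H_b\succeq\varepsilon H_{\mathbf 1}\succ0$, so Assumption 1 holds for every $A$ with some $L$. Theorem 1 holds for this modified problem with the same proof, once the lower bound $0$ on the coordinates is replaced by $\varepsilon$ in Appendix B.

## V. COMPARISON WITH EARLIER PROOFS

Table I lists what each argument needs in order to reach its descent inequality. The results of [4], [5], [7], and [8] cover more general problems than ours, so we list only the steps that remain when they are specialized to (4).

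**TABLE I. Steps Leading to the Descent Inequality**

| Proof | Quantity that decreases | Steps |
|---|---|---|
| [3] | Squared distances minus a Bregman distance | Elimination of $z$; monotonicity of a subdifferential; four cross-term computations, including the Bregman three-point identity; a separate proof that the quantity is nonnegative |
| [4], [5] | Squared distance in a metric coupling primal and dual variables | Elimination of $z$; positivity of the metric; maximal monotonicity and cocoercivity in that metric; averagedness of the forward–backward map |
| [7], [8] | Weighted squared distance in $(b,z,\lambda)$ | Two monotonicity inequalities; cocoercivity of the gradient; four uses of (3); completion of a square in the gradient difference |
| This paper | Weighted squared distance in $(b,w)$ | One use of (2); one orthogonality relation; nonexpansiveness of $T$; two uses of (3) |

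The saving comes from (7). Nonexpansiveness of $T$ at $\gamma=2/L$ is equivalent to the cocoercivity used in [7], but in this form it enters only as the bound $\|p\|\le\|b^k-b^*\|$. No gradient difference is left to estimate. Moreover, the single residual $w^{k+1}-w^k$ suffices to identify the limit, so no descent term in $b^{k+1}-b^k$ has to be tracked.

## VI. CONCLUSION

We have given a short proof that IADMM converges to a saddle point when the gradient of the control cost is defined and $L$-Lipschitz on $S_1$ and $0<\mu\le1/(\rho+L/2)$. This contains the main theorem of [3]. Once the inexact step is written as a projected convex combination, the descent inequality follows from elementary Euclidean geometry.

## APPENDIX A
## PROOF OF LEMMA 1

The map $b\mapsto H_b$ is linear with symmetric values. On $S_1$, the matrix $H_b$ is positive semidefinite and nonsingular, hence positive definite, and $\mathcal E$ is smooth on a neighborhood of $S_1$. For $b\in S_1$ and $d\in\mathbb R^N$, put $C=H_b^{-1}H_d$. Differentiating $\operatorname{tr}\big((H_b+sH_d)^{-1}\big)$ twice at $s=0$ gives

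$$d^T\nabla^2\mathcal E(b)\,d=2\operatorname{tr}\big(CH_b^{-1}C^T\big)\ge0 .$$

Thus $\mathcal E$ is convex on $S_1$.

The Lipschitz bound gives $\|\nabla^2\mathcal E\|\le L$ in the interior of $S_1$. By continuity this holds on all of $S_1$, which is convex with nonempty interior. For $b,b'\in S_1$,

$$T(b)-T(b')=(I-\gamma Q)(b-b'),\qquad Q=\int_0^1\nabla^2\mathcal E\big(b'+s(b-b')\big)\,ds .$$

The symmetric matrix $Q$ has its eigenvalues in $[0,L]$, so those of $I-\gamma Q$ lie in $[-1,1]$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

By (1), for $b^*\in S_1$ the last condition in (8) is equivalent to

$$\langle\nabla\mathcal E(b^*)+\lambda^*,\;b-b^*\rangle\ge0\qquad\forall b\in S_1 . \tag{11}$$

Let $b^*$ minimize $\mathcal E$ over the nonempty compact set $S_1\cap S_2$, and let $c=\nabla\mathcal E(b^*)$. If $b_i^*>0$ and $b_j^*<1$, then $c_i\le c_j$, since otherwise moving a little weight from node $i$ to node $j$ would lower the cost. Put $\tau=\max\{c_i:b_i^*>0\}$. Then $c_i\le\tau$ whenever $b_i^*>0$, and $c_i\ge\tau$ whenever $b_i^*<1$. Therefore $(c_i-\tau)(b_i-b_i^*)\ge0$ for every $i$ and every $b_i\in[0,1]$. Summing over $i$ gives (11) with $\lambda^*=-\tau\mathbf 1$, so a stationary pair exists.

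Now let $(b^*,\lambda^*)$ be any stationary pair, and let $b\in S_1$ and $z\in S_2$. Since $\langle\lambda^*,z-b^*\rangle=0$, convexity and (11) give

$$\mathcal L_\rho(b,z,\lambda^*)\ge\mathcal E(b)+\langle\lambda^*,b-b^*\rangle\ge\mathcal E(b^*)+\langle\nabla\mathcal E(b^*)+\lambda^*,\,b-b^*\rangle\ge\mathcal E(b^*).$$

Outside $S_1\times S_2$ the left side is $+\infty$. Finally, $\mathcal L_\rho(b^*,b^*,\lambda)=\mathcal E(b^*)$ for every $\lambda$. Both saddle point inequalities follow. ∎
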